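# An Asymptotically Sharp Threshold for Sampling List Edge Colorings of Linear Hypergraphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $H$ be a linear $k$-uniform hypergraph of maximum degree at most $d$ whose edges carry lists of $q$ colors, and put $x_k=\ln k-2\ln\ln k+\ln 8-1$. Fix $\varepsilon\in(0,1]$, let $k$ be sufficiently large, and then let $d$ be sufficiently large. We give polynomial-time algorithms for approximately sampling and counting the proper list edge colorings of $H$ when $q\ge kd/(x_k-\varepsilon)$. When $2d\le q\le kd/(x_k+\varepsilon)$, no such algorithms exist unless $\mathrm{NP}=\mathrm{RP}$. The degree need not grow with the size of $H$.

## 1 Introduction

A hypergraph is *linear* if any two vertices lie in at most one common edge. Suppose it is $k$-uniform with maximum degree $d$, and give each edge a list of $q$ colors. A *coloring* assigns each edge a color from its list so that intersecting edges get different colors. These are the list colorings of the line graph, whose maximum degree $\Delta$ can be as large as $k(d-1)$.

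Greedy coloring needs about $kd$ colors, and so do the known analyses of Glauber dynamics on this class. Yet Kahn [Kah96] proved that $(1+o(1))d$ colors suffice for existence, and Molloy and Reed [MR00] made this algorithmic. We determine, asymptotically in $k$, where between these bounds sampling becomes hard. The answer is about $kd/\ln k$, which is far from both.

### 1.1 Results

A *$(k,d,q)$-instance* is a $k$-uniform hypergraph with $n$ edges and maximum degree at most $d$, together with lists $L_e$ of size $q$. Its *codegree* is the largest number of edges containing two given vertices.

Call a class of instances *tractable* if there are two randomized algorithms running in time polynomial in the input size and $1/\delta$. One samples within total variation distance $\delta$ of a uniform coloring. The other estimates the number of colorings within a factor $1\pm\delta$ with probability at least $3/4$. Set
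$$x_k=\ln k-2\ln\ln k+\ln 8-1 .$$

**Theorem 1.1 (Main theorem).** Let $\varepsilon,\gamma\in(0,1]$, let $k\ge k_0(\varepsilon)$, and let $d\ge d_0(k,\varepsilon,\gamma)$.

(a) The $(k,d,q)$-instances with codegree at most $d^{1-\gamma}$ and
$$q\ge \frac{kd}{x_k-\varepsilon}$$
are tractable. Here $d$ and $q$ may be fixed or part of the input.

(b) Fix $d$ and $q$ with
$$2d\le q\le \frac{kd}{x_k+\varepsilon}.$$
For some $c>0$, it is NP-hard to approximate the number of colorings of a linear $(k,d,q)$-instance within a factor $e^{cn}$. Unless $\mathrm{NP}=\mathrm{RP}$, these instances have no polynomial-time sampler with total variation error $1/4$.

The same algorithm improves on the greedy bound for small $k$ as well.

**Theorem 1.2.** Let $k\ge3$ and $\varepsilon,\gamma\in(0,1]$. The $(k,d,q)$-instances with $d\ge d_0(k,\varepsilon,\gamma)$, codegree at most $d^{1-\gamma}$, and $q\ge(\frac{k+1}2+\varepsilon)d$ are tractable.

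The algorithms are developed in Sections 3–6, and hardness is proved in Section 7.

### 1.2 Prior work

Jerrum [Jer95] proved rapid mixing of Glauber dynamics with more than $2\Delta$ colors. Mizgerd [Miz27] recently reached $\Delta+2$ for ordinary colorings of all graphs, and reports an independent proof by Shi and Shao.

For line graphs of graphs, Abdolazimi, Liu, and Oveis Gharan [ALG21] introduced matrix trickle-down, which Wang, Zhang, and Zhang [WZZ24] pushed to $(1+o(1))\Delta$ colors. Haqi [Haq26] reached $\Delta+5$ by combining a Bochner identity with the positivity of $J^{\mathsf T}J$, where $J$ is the incidence matrix. That argument is our starting point. Independently, Li and Oveis Gharan [LO26, Theorem 1.5] showed that a list surplus larger than $2|\lambda_{\min}|$ suffices on any graph with least eigenvalue $\lambda_{\min}$. For linear $k$-uniform hypergraphs this gives $q\ge\Delta+2k+1$.

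Chen, Chen, Chen, Yin, and Zhang [CCC+25] proved that the hard-core model mixes rapidly at fugacity below $1/(|\lambda_{\min}|-1)$. Göbel et al. [GJM+26] rederived this by the Bochner method of Boudou, Caputo, Dai Pra, and Posta [BCDP06]. Proposition 4.1 below is a perturbed version of this result.

Arguments that use the colors *typically* available at a site often require degree $\Omega(\log n)$, since otherwise atypical sites do occur. Dyer, Frieze, Hayes, and Vigoda [DFHV13] overcame this in a coupling argument. We use a local repair procedure instead, modeled on the algorithms of Moser and Tardos [Mos09, MT10]. We bound it by operator norms, as do Achlioptas, Iliopoulos, and Sinclair [AIS19]. Resampling balls in a hard-core measure appears in the search algorithm of Iliopoulos and Sinclair [IS20]. Such repairs bias the output, and Section 6 cancels this bias.

### 1.3 Proof overview

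We relax the problem by allowing blank edges. Each blank edge carries a short random sequence of candidate colors and takes the first usable one. If none is usable, the edge is *stuck*. With suitable weights, conditioning on the absence of stuck edges gives exactly the uniform coloring (Section 3). The incidence argument gives the relaxed model a constant spectral gap under every pinning (Section 4).

The gap implies that local mean-field equations hold with high probability, whatever the boundary condition. Above the threshold, a continuity argument keeps the solutions of these equations in a region where many colors are available. Every stuck edge can therefore be traced to a local failure that is unlikely to survive resampling (Section 5).

We repair stuck edges by resampling these failures. The repair acts linearly on densities, so we can invert it and ask which input distribution gives a uniform output. A cluster expansion shows that this input is a tiny perturbation of the relaxed model, which still mixes rapidly (Section 6).

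Below the threshold, the mean-field recursion on a hypertree drives some colors to negligible weight. This lets us encode independent sets (Section 7).

## 2 Preliminaries

### 2.1 Conventions

Write $H=(V,E)$ and assume there are no isolated vertices. Two vertices are at distance one if they share an edge.

In Sections 3–6, the instance satisfies the hypotheses of Theorem 1.1(a) or Theorem 1.2. We may assume $d\le q\le2kd$, since the coupling of [Jer95] handles larger lists. Asymptotic notation refers to $d\to\infty$ with $k,\varepsilon,\gamma$ fixed, and $\tilde O$ hides powers of $\ln d$. Put
$$\beta=\frac1{\lfloor d^{\gamma/10}\rfloor},\qquad \lambda=\frac1{\beta q},\qquad m=\lceil\ln^3d\rceil,\qquad \eta=\sqrt\beta,\qquad p_*=e^{-\ln^2d}.$$

### 2.2 The Bochner inequality for birth–death chains

Let $\pi$ be a positive probability measure on a down-closed family of subsets of a finite set of *particles*. If a particle $t$ can be added to $\omega$, set
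$$r_t(\omega)=\frac{\pi(\omega+t)}{\pi(\omega)},\qquad \nabla_t\varphi(\omega)=\varphi(\omega+t)-\varphi(\omega).$$
Otherwise set both to zero. We also set $\nabla_s\nabla_t\varphi(\omega)=0$ unless $s\neq t$ and both can be added together.

The *birth–death chain* adds $t$ at rate $r_t$ and deletes each present particle at rate one. Its Laplacian $\mathcal L$ has Dirichlet form $\mathcal E(\varphi)=\mathbb E\sum_tr_tg_t^2$, where $g_t=\nabla_t\varphi$. The chain is irreducible, so its spectral gap is at least $\kappa$ whenever $\|\mathcal L\varphi\|^2\ge\kappa\,\mathcal E(\varphi)$ for all $\varphi$.

**Lemma 2.1** (cf. [BCDP06]). For every $\varphi$,
$$\|\mathcal L\varphi\|^2\ge\mathcal E(\varphi)+\mathbb E\sum_{s,t}r_s(\omega)\bigl(r_t(\omega)-r_t(\omega+s)\bigr)g_sg_t .$$

*Proof.* Write $\mathcal L\varphi=A-B$, where $A=\sum_{t\in\omega}g_t(\omega-t)$ and $B=\sum_tr_tg_t$. The quantities $r_{st}=r_s(\omega)r_t(\omega+s)$ and $h_{st}=\nabla_s\nabla_t\varphi$ are symmetric. Detailed balance gives
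$$\mathbb EA^2=\mathcal E(\varphi)+\mathbb E\sum r_{st}(g_s+h_{st})(g_t+h_{st}),\qquad \mathbb EAB=\mathbb E\sum r_{st}\,g_s(g_t+h_{st}).$$
So $\mathbb E(A-B)^2$ equals the stated lower bound plus $\mathbb E\sum r_{st}h_{st}^2$. ∎

### 2.3 Concentration and cluster expansion

**Lemma 2.2** (Aida–Stroock [AS94]). Suppose a finite reversible chain has gap at least $1/2$, and
$$\sum_{\omega'}\operatorname{rate}(\omega,\omega')\bigl(F(\omega')-F(\omega)\bigr)^2\le v\quad\text{for all }\omega .$$
Then $\Pr(|F-\mathbb EF|\ge u)\le Ce^{-cu/\sqrt v}$, with absolute constants $C,c>0$.

**Lemma 2.3** (Kotecký–Preiss [KP86]). Consider countably many polymers $\alpha$ with sizes $|\alpha|\ge1$ and a symmetric reflexive incompatibility relation $\not\sim$. Let their real weights satisfy $|a_\alpha|\le\bar a_\alpha$, where $\sum\bar a_\alpha<\infty$. Suppose $K\ge1$ and
$$\sum_{\alpha'\not\sim\alpha}\bar a_{\alpha'}(eK)^{|\alpha'|}\le|\alpha|\quad\text{for all }\alpha .$$
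Then the sum of $\prod a_\alpha$ over pairwise compatible families equals $\exp(\sum_\Gamma c_\Gamma\prod_{\alpha\in\Gamma}a_\alpha)$. Here $\Gamma$ ranges over *clusters*, the multisets with connected incompatibility graph, and $c_\Gamma$ is the Ursell coefficient. Moreover, with $|\Gamma|$ denoting total size,
$$\sum_{\Gamma\not\sim\alpha}|c_\Gamma|K^{|\Gamma|}\prod_{\alpha'\in\Gamma}\bar a_{\alpha'}\le|\alpha| .$$

## 3 An exact relaxation by partial colorings

Order the edges as $e_1,\dots,e_n$. A *state* $\omega$ consists of a proper partial list coloring and, for every edge $e$, a sequence $\xi_e$ of $m$ slots. Each slot is empty or holds a color of $L_e$, called a *seed*. Uncolored edges are *blank*, and $\omega_e$ is the color of a colored edge. Under the law $\nu$, the slots are independently empty with probability $1/2$ and otherwise uniform in $L_e$.

We decode a state in increasing edge order. Let $A_e(\omega)$ be the set of colors in $L_e$ that are

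- not on another colored edge meeting $e$,
- not received by an earlier blank edge meeting $e$, and
- not a seed of a later blank edge meeting $e$.

A blank edge $e$ *receives* its first seed in $A_e(\omega)$, and is *stuck* if there is none. A state without stuck edges decodes to a coloring.

For a colored edge $e$, let $b_e(\omega)$ be $\beta q$ times the probability that a fresh sequence drawn from $\nu$ has $\omega_e$ as its first seed in $A_e(\omega)$. Then $b_e\le\beta m/2<1$. Define
$$\operatorname{wt}(\omega)=\prod_e\nu(\xi_e)\prod_{e\text{ blank}}\beta q\prod_{e\text{ colored}}(1-b_e(\omega)),$$
and let $\pi$ be the probability measure proportional to $\operatorname{wt}$.

**Lemma 3.1.** For every coloring $\sigma$, the states that decode to $\sigma$ have total weight one.

*Proof.* Start from $\sigma$ and process the edges in decreasing order. At $e$, let $A$ be the set of colors in $L_e$ that are neither on another currently colored edge meeting $e$ nor seeds of a currently blank one. For each sequence $\xi$ whose first seed in $A$ is $\sigma_e$, with probability $\beta q\,\nu(\xi)$ make $e$ blank and set $\xi_e=\xi$. With the remaining probability, keep the color and draw $\xi_e$ from $\nu$.

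Induction in increasing edge order shows that every outcome $\omega$ has $A=A_e(\omega)$ at each step and decodes to $\sigma$. Conversely, if $\omega$ decodes to $\sigma$, then $A=A_e(\omega)$ along the choices leading to $\omega$. Hence $\omega$ is produced with probability $\operatorname{wt}(\omega)$. ∎

We now view a state as a set of particles. A *color particle* $(e,c)$ has fugacity $\lambda$. A *seed particle* puts $c$ into a specified slot of $e$ and has fugacity $1/q$. Writing $\lambda_t$ for these fugacities,
$$\pi(\omega)\propto e^{-\Psi(\omega)}\prod_{t\in\omega}\lambda_t,\qquad \Psi=-\sum_{e\text{ colored}}\ln(1-b_e).$$

A *port* is an edge, or a pair $(v,c)$ with $c$ in some list at $v$. A particle $t$ of either kind with edge $e$ and color $c$ has ports
$$P(t)=\{e\}\cup\{(v,c):v\in e\}.$$
A port is *free* if no present color particle has it. Two color particles conflict exactly when they share a port, and two seed particles exactly when they share a slot. The total fugacity is at most
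$$\begin{cases}1/\beta&\text{for color particles with one given port,}\\ \beta^9&\text{for color particles with two given ports,}\\ m&\text{for seed particles with one given port.}\end{cases}\tag{3.1}$$
The middle bound uses the codegree assumption.

A blank edge $f$ *claims* $(v,c)$ if $v\in f$ and $c$ is a seed of $f$. No earlier edge meeting $f$ can receive a seed of $f$. Decoding therefore has the following local description.

**(D1)** A blank edge $f$ receives its first seed $c$ for which every pair $(v,c)$, $v\in f$, is free and has $f$ as its last claimant.

**(D2)** For a colored edge $e$, a color $c\in L_e$ lies in $A_e$ exactly when two conditions hold at every $v\in e$. First, $(v,c)$ is free or $c=\omega_e$. Second, the last claimant of $(v,c)$, if any, precedes $e$ and does not receive $c$.

## 4 Spectral gaps

**Proposition 4.1.** Suppose $|\nabla_tU|\le\beta$ and $\sum_s|\nabla_s\nabla_tU|\le\beta$ for all states and all $t$. Then the measure proportional to $\pi e^{-U}$ has birth rates $r_t=(1+\tilde O(\beta))\lambda_t$ for addable $t$, and its birth–death chain has gap at least $1/2$. The same holds after feasibly fixing the presence or absence of any set of particles.

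### 4.1 The potential as a sum of local tests

A *test* is a pair $\tau=(e,C)$ with $C\subseteq L_e$. Its ports are $P(\tau)=\{e\}\cup(e\times C)$. Let $\phi_\tau$ be the indicator that $e$ is colored, $\omega_e\in A_e$, and $C\cap A_e=\varnothing$.

Choose $j$ uniformly from $\{0,\dots,m-1\}$, and let $C$ be the set of seeds in the first $j$ slots of a fresh sequence. For colored $e$, we have $b_e=\frac{\beta m}2\mathbb E_C\phi_{(e,C)}$. Expanding the logarithm with independent copies of $C$ gives
$$\Psi=\sum_e\sum_{\ell\ge1}\frac{(\beta m/2)^\ell}{\ell}\,\mathbb E\,\phi_{(e,\,C_1\cup\dots\cup C_\ell)}=:\sum_\tau a_\tau\phi_\tau .$$
The union has at most $\ell m$ colors, and contains a given color with probability at most $\ell m/q$. Hence every port $i$ satisfies
$$\sum_{\tau:\,i\in P(\tau)}a_\tau|P(\tau)|^3=\tilde O(\beta).\tag{4.1}$$

Fix a state $\omega$. Link each pair $(v,c)$ to its last three claimants, and to the edge colored $c$ at $v$ if there is one. This graph on ports has degree $\tilde O(1)$. Let $N(P)$ be the set of ports within four links of $P$.

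**Lemma 4.2.** Let $\tau=(e,C)$.

1. Adding one or two particles with no port in $N(P(\tau))$ does not change $\phi_\tau$.
2. Let $s,t$ be jointly addable, let $R=N(P(\tau)\cup P(s))$, and let $\omega'\in\{\omega,\omega+s\}$. If $t$ has no port in $R$, then $\phi_\tau(\omega'+t)=\phi_\tau(\omega')$. If $t$ is a color particle not on $e$, then $\phi_\tau(\omega'+t)$ depends on $t$ only through $P(t)\cap R$.

*Proof.* We evaluate $\phi_\tau$ by (D1) and (D2). If $e$ is colored, we inspect the pairs $(v,c)$ with $v\in e$ and $c\in C\cup\{\omega_e\}$. We then inspect their last claimants, the pairs claimed by those edges, and the last claimants of these pairs.

Two added particles remove at most two claimants. So every last claim is a link or comes from an added seed, and the other old claims can be skipped. The inspection thus follows at most four links, starting from $P(\tau)$ or from the ports of an added particle that it has met. A particle none of whose ports is inspected changes no answer. A color particle not on $e$ affects the answers only by making its ports nonfree. ∎

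Part 1 and (4.1) give $|\nabla_t\Psi|=\tilde O(\beta)$ in every state. This proves the assertion about rates, and also gives $|\nabla_s\nabla_t\Psi|=\tilde O(\beta)$.

### 4.2 The incidence certificate

*Proof of Proposition 4.1.* Fix $\omega$ and an arbitrary vector $(g_t)$. We bound the double sum in Lemma 2.1 pointwise. This also covers conditional measures, by setting $g_t=0$ for fixed particles. Put
$$G_i=\sum_{\substack{t\text{ color}\\ i\in P(t)}}r_tg_t,\qquad Q_i=\Bigl(G_i^2+\sum_{t:\,i\in P(t)}r_tg_t^2\Bigr)^{1/2},\qquad Q=\sum_iQ_i^2 .$$
Thus $Q=\sum_iG_i^2+(k+1)\sum_tr_tg_t^2$.

*Conflicting pairs.* These pairs, including $s=t$, contribute $r_sr_tg_sg_t$. For seed particles the total is a sum of squares, one per slot. For color particles, write the conflict indicator as
$$|P(s)\cap P(t)|-\bigl(|P(s)\cap P(t)|-1\bigr)_+ .$$
The first term is the Gram matrix $J^{\mathsf T}J$ of the particle–port incidence. The second is controlled by (3.1). So conflicting pairs contribute at least
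$$\sum_iG_i^2-O(\beta^9)\sum_tr_tg_t^2.\tag{4.2}$$

*Other pairs.* These contribute $r_sr_tg_sg_t\bigl(1-e^{-\nabla_s\nabla_t(\Psi+U)}\bigr)$. We first bound the part linear in $\Psi$.

For $\tau=(e,C)$ with $e$ blank, let $T_\tau$ be the set of color particles on $e$. If $e$ is colored, let $T_\tau$ be the set of particles with a port in $N(P(\tau))$. In both cases $\nabla_s\nabla_t\phi_\tau=0$ unless $s$ or $t$ lies in $T_\tau$. By symmetry,
$$\sum_{s,t}r_sr_tg_sg_t\nabla_s\nabla_t\phi_\tau=\sum_{s\in T_\tau}r_sg_s\sum_tr_tg_t\psi(t),\qquad \psi(t)=(2-\mathbf 1_{t\in T_\tau})\nabla_s\nabla_t\phi_\tau .$$

Let $R=R_{\tau,s}=N(P(\tau)\cup P(s))$. By Lemma 4.2, the bounded function $\psi$ vanishes unless $t$ has a port in $R$. On addable color particles, it depends only on $P(t)\cap R$. Color particles on $e$ cause no exception, since they cannot be added to $\omega+s$.

The color particles with exactly one port $i$ in $R$ therefore share a value of $\psi$. We complete their sum to a bounded multiple of $G_i$. What remains involves only seed particles and color particles with at least two ports in $R$. By (3.1) and Cauchy–Schwarz,
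$$\Bigl|\sum_tr_tg_t\psi(t)\Bigr|\le\tilde O(|R|)\sum_{i\in R}Q_i.\tag{4.3}$$

Every $s\in T_\tau$ has a port in $N(P(\tau))$. So (3.1) and (4.1) give, for fixed $s$ and fixed $i$ respectively,
$$\sum_{\tau:\,s\in T_\tau}a_\tau|R_{\tau,s}|^3=\tilde O(\beta),\qquad \sum_\tau\sum_{s\in T_\tau:\,i\in R_{\tau,s}}a_\tau r_s=\tilde O(1).$$
For the second bound, sum first over $s$ when $i\in N(P(\tau))$, and first over $\tau$ when $i\in N(P(s))$. Cauchy–Schwarz now yields
$$\sum_\tau\sum_{s\in T_\tau}a_\tau r_s|g_s|\,|R_{\tau,s}|\sum_{i\in R_{\tau,s}}Q_i=\tilde O(\sqrt\beta)\,Q .$$
Thus the part linear in $\Psi$ is $\tilde O(\sqrt\beta)Q$ in absolute value.

Placing absolute values inside the sum in (4.3) costs a factor $O(\beta^{-1/2})$, by (3.1). Hence
$$\sum_{s,t}r_sr_t|g_sg_t|\,|\nabla_s\nabla_t\Psi|=\tilde O(1)Q,$$
and the terms quadratic in $\nabla_s\nabla_t\Psi$ total $\tilde O(\beta)Q$. The terms linear or quadratic in $\nabla_s\nabla_tU$ total $O(\beta)Q$, by the hypothesis on $U$ and $r_t\le1$.

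Since $|1-e^{-y}-y|\le y^2$ for small $y$, the nonconflicting pairs contribute $o(1)Q$. With (4.2) and Lemma 2.1, this gives $\|\mathcal L\varphi\|^2\ge(1-o(1))\mathcal E(\varphi)$. ∎

## 5 Mean-field equations and the threshold

In this section, $\sum_{t\ni i}$ runs over the color particles with port $i$.

### 5.1 Hot and irregular vertices

For a state $\omega$, define the *empirical fields*
$$w_i=\lambda\sum_{t\ni i}\mathbf 1[\text{all ports of }P(t)\setminus\{i\}\text{ are free}],\qquad \hat p_i=\frac1{1+w_i}.$$
Let $a\in[0,1]$. A positive vector $p$ on the ports is *$a$-balanced at $v$* if
$$\Bigl|\,p_i+a\lambda\sum_{t\ni i}\prod_{j\in P(t)}p_j-1\Bigr|\le\eta$$
whenever $i$ is a pair $(v,c)$ or an edge containing $v$.

Put $\theta=\varepsilon/(2k)$. For Theorem 1.1(a), put $x=x_k-\varepsilon$ and
$$\Phi_v(p)=\max\Bigl\{\frac x{10}\max_c|1-p_{v,c}|,\ \ \frac x{2d}\max_{e\ni v}\sum_{c\in L_e}(1-p_{v,c})^2\Bigr\}.$$
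For Theorem 1.2, put instead $\Phi_v(p)=\theta/\min_cp_{v,c}$. In both cases, $\Phi_v(p)\le1$ implies $p_{v,c}\ge\theta$ for all $c$.

A vertex $v$ is *hot* if $\Phi_v(\hat p)>1$, and *cold* otherwise. A vertex $z$ is *irregular* if either of the following holds:

- $\hat p$ is not $1$-balanced at $z$;
- some edge at $z$ is stuck, although all vertices within distance two of $z$ are cold.

Let $\Lambda_z$ be the set of edges having a vertex within distance five of $z$.

**Lemma 5.1.** Under $\pi$, conditional on any state of the edges outside $\Lambda_z$, the vertex $z$ is irregular with probability at most $p_*$.

*Proof.* Proposition 4.1 applies to the conditional measure. Call a port *inner* if it is an edge of $\Lambda_z$ or a pair at a vertex within distance five of $z$. There are $d^{O(1)}$ inner ports, and their particles are not fixed.

One move changes $w_i$ by $O(\beta^9)$. Each indicator in $w_i$ changes at rate $O(1/\beta)$, and their coefficients total at most $1/\beta$. So Lemma 2.2 applies with $v=O(\beta^7)$. Except with probability $e^{-\Omega(1/\beta)}$,
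$$|w_i-\mathbb Ew_i|\le\beta\quad\text{for all inner }i.\tag{5.1}$$

Let $F_S$ be the event that all ports of $S$ are free. For inner $i\notin S$, deleting the color particle at $i$ gives
$$\Pr(F_S)=\mathbb E\Bigl[\mathbf 1_{F_{S\cup\{i\}}}\Bigl(1+\sum_{t\ni i,\ P(t)\cap S=\varnothing}r_t\Bigr)\Bigr].$$
In particular, $\Pr(F_S)\ge(\beta/3)^{|S|}$ for sets $S$ of inner ports. When $|S|\le k$, conditioning on $F_{S\cup\{i\}}$ therefore changes the mean of $w_i$ by $O(\beta)$, by (5.1). On this event the sum of rates is $(1+\tilde O(\beta))(w_i-O(\beta^9))$. Writing $\bar p_i=1/(1+\mathbb Ew_i)$, we get
$$\Pr(F_S)=(1+\tilde O(\beta))\prod_{j\in S}\bar p_j\qquad(S\text{ inner},\ |S|\le k+1).$$
Consequently, whenever the ports involved are inner,
$$\mathbb Ew_i=(1+\tilde O(\beta))\,\lambda\sum_{t\ni i}\prod_{j\in P(t)\setminus\{i\}}\bar p_j.\tag{5.2}$$
Under (5.1) we have $\hat p_j=(1+O(\beta))\bar p_j$. Then (5.2) shows that $\hat p$ is $1$-balanced at $z$.

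Now consider the second kind of irregularity. If $\bar p_{v,c}<\theta/2$ for some $v$ within distance two of $z$, then (5.1) makes $v$ hot. So assume there is no such pair, and fix $e\ni z$.

By (5.2), every edge $f$ meeting $e$, including $e$, has $\mathbb Ew_f=\Omega(1/\beta)$. It is therefore blank with probability $O(\beta)$. Apply Lemma 2.2, with $v=O(d/\beta)$, to the number of these blank edges. Except with probability $e^{-\Omega(1/\beta)}$, this number is $O(\beta d)$, and $\beta q\,w_e=\Omega(q)$ colors of $L_e$ are free at every vertex of $e$.

Only $O(m\beta d)=o(q)$ of these colors are seeds of other blank edges meeting $e$. Given everything except $\xi_e$, the law of $\xi_e$ has density at most $2$ with respect to $\nu$, because $|\nabla_t\Psi|=\tilde O(\beta)$. So $\xi_e$ contains one of the remaining colors except with probability $e^{-\Omega(m)}$, and then $e$ is not stuck. A union bound over $e\ni z$ finishes the proof. ∎

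### 5.2 A barrier for the equations

Suppose $p$ is $a$-balanced at $v$. For $e\ni v$ and $c\in L_e$, put
$$M_{e,c}=\prod_{u\in e}p_{u,c},\qquad X_{e,c}=a\lambda p_eM_{e,c},$$
and put $X_{e,c}=0$ for $c\notin L_e$. Balance gives
$$X_{e,c}\le\frac{(1+\eta)M_{e,c}}{\sum_{c'\in L_e}M_{e,c'}},\qquad \Bigl|1-p_{v,c}-\sum_{e\ni v}X_{e,c}\Bigr|\le\eta.\tag{5.3}$$
It follows that
$$p_{v,c}\le1+\eta,\qquad \sum_{c\in L_e}|1-p_{v,c}|\le(1+\eta)d+\eta q\quad\text{for all }e\ni v.\tag{5.4}$$

**Lemma 5.2.** Let $p$ be $a$-balanced at $v$. Suppose that every vertex $u$ within distance one of $v$ satisfies (5.4) and $\Phi_u(p)\le1$. Then $\Phi_v(p)<1$.

*Proof for Theorem 1.1(a).* Here the $O(\cdot)$ constants are absolute, and $d$ is large enough to absorb the errors involving $\eta$. Fix $e\ni v$. For each $u\in e$, expanding the logarithm gives
$$-\sum_{c\in L_e}\ln p_{u,c}\le d\Bigl(1+\frac1x+O(x^{-2})\Bigr).$$
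Put $Z=(kd/x)e^{-x-1}$. By the arithmetic–geometric mean inequality, every $C\subseteq L_e$ with $|C|\ge(1-x^{-2})kd/x$ satisfies
$$\sum_{c\in C}M_{e,c}\ge(1-O(1/x))Z.\tag{5.5}$$

We claim that
$$\sum_cX_{e,c}^2\le\frac{1+O(1/x)}{4Z}.\tag{5.6}$$
Let $S$ be the sum of the values $M_{e,c}>1/x$, and let $S'$ be the sum of the others. If $S\ge4Z$, the claim follows from (5.3) and $M_{e,c}\le1+o(1)$. Otherwise there are at most $4xZ\le x^{-2}kd/x$ large values. Since $q\ge kd/x$, (5.5) applies to $S'$. Now (5.6) follows from
$$\frac{S+S'/x}{(S+S')^2}\le\frac{1/4+1/x}{S'}.$$

The definition of $x_k$, together with $x\le\ln k$, gives
$$\frac dZ=\frac{xe^{x+1}}k\le\frac{8e^{-\varepsilon}}x .$$
Combine this with (5.3), (5.5), (5.6), and the triangle inequality in $\ell^2$. For every color $c$ and every $f\ni v$,
$$|1-p_{v,c}|\le(1+O(1/x))\frac8x,\qquad \sum_{c\in L_f}(1-p_{v,c})^2\le(1+O(1/x))\,e^{-\varepsilon}\,\frac{2d}x .$$
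Hence $\Phi_v(p)<1$ for $k\ge k_0(\varepsilon)$. ∎

*Proof for Theorem 1.2.* Given $p_1,\dots,p_k\in[\theta,1]$, let $Y$ be a sum of independent Bernoulli variables with means $(1-p_j)/(1-\theta)$. Then
$$\prod_jp_j=\mathbb E\,\theta^Y\ge\theta(2-\mathbb EY).$$
Apply this to the values $\min(p_{u,c},1)$, $u\in e$, and sum over $c$ using (5.4):
$$\sum_{c\in L_e}M_{e,c}\ge\theta\Bigl(2q-\frac{(1+o(1))kd}{1-\theta}\Bigr)\ge\theta(1+\varepsilon)d .$$
Since $M_{e,c}\le(1+o(1))p_{v,c}$, (5.3) gives
$$\frac\theta{p_{v,c}}\le(1+o(1))\Bigl(\theta+\frac1{1+\varepsilon}\Bigr)<1.\qquad∎$$

**Lemma 5.3.** Fix a state and a set $Y$ of hot vertices. Suppose that no vertex within distance one of $Y$ is irregular, and that every hot vertex within distance one of $Y$ belongs to $Y$. Then $Y$ is empty.

*Proof.* Suppose not. Let $I$ consist of the pairs at vertices of $Y$ and the edges meeting $Y$. For $i\in I$, put
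$$\kappa_i=\hat p_i+\lambda\sum_{t\ni i}\prod_{j\in P(t)}\hat p_j\in[1-\eta,1+\eta].$$
Fix $p_j=\hat p_j$ for $j\notin I$. For $a\in[0,1]$, consider the system
$$p_i+a\lambda\sum_{t\ni i}\prod_{j\in P(t)}p_j=\kappa_i\qquad(i\in I).$$
These are the critical point equations of
$$\sum_{i\in I}(p_i-\kappa_i\ln p_i)+a\lambda\sum_{t\text{ color}}\prod_{j\in P(t)}p_j .$$
In the variables $\ln p_i$, this function is strictly convex and is coercive uniformly in $a$. So the system has a unique positive solution $p(a)$, continuous in $a$, and $p(1)=\hat p$.

At $a=0$ we have $p_i=\kappa_i$, so $\max_{v\in Y}\Phi_v<1$. At $a=1$ this maximum exceeds one. Choose $a$ at which it equals one. The vector $p(a)$ is $a$-balanced on $Y$. The other neighbors of $Y$ keep their values $\hat p$, so they are cold and satisfy (5.4). Lemma 5.2 now gives $\Phi_v(p(a))<1$ for all $v\in Y$, a contradiction. ∎

## 6 Removing stuck edges without bias

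### 6.1 The repair procedure

Whether $z$ is hot or irregular, whether an edge at $z$ is stuck, and the conditional law of $\Lambda_z$ all depend only on edges contained in the ball of radius $10$ about $z$. Resampling $\Lambda_z$ can therefore change the status of a vertex only within distance $20$ of $z$.

Fix a vertex $z_j\in e_j$ for each $j$. The procedure $\mathrm{Repair}(j)$ does nothing if $e_j$ is not stuck. Otherwise it starts with no flags and pushes the ball of radius $50$ about $z_j$ onto a stack, in a fixed order. While the stack is nonempty, it pops a vertex $y$ and acts as follows.

1. If $y$ is irregular, resample $\Lambda_y$ from its conditional law under $\pi$.
2. If $y$ is hot but not irregular, and there is no flag within distance $40$, plant a flag at $y$.

In either case the step is *active*, and the ball of radius $50$ about $y$ is pushed.

**Lemma 6.1.** Suppose $\mathrm{Repair}(j)$ terminates. Then $e_j$ is not stuck, and no edge has become stuck. At least half of the active steps were resamplings.

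*Proof.* A vertex is pushed again after it is active and whenever its status can change. So at termination no pushed vertex is irregular, and every hot pushed vertex is within distance $40$ of a flag.

Let $Y$ be the set of hot vertices within distance $40$ of a flag. Every vertex within distance one of $Y$ was pushed, so Lemma 5.3 shows that $Y$ is empty. Thus all pushed vertices are cold. By the definition of irregularity, no edge at $z_j$ or at a vertex within distance $20$ of a resampled center is stuck. All other edges keep their status.

Each flagged vertex was hot and is now cold, so a resampling occurred within distance $20$ of it. Flags are more than $40$ apart, so these resamplings are distinct. ∎

### 6.2 Inverting the repair

**Proposition 6.2.** There is a function $U$ satisfying the hypotheses of Proposition 4.1 with the following property. Running $\mathrm{Repair}(1),\dots,\mathrm{Repair}(n)$ maps the unnormalized measure $\pi e^{-U}$ to the restriction of $\pi$ to states without stuck edges. The value $U(\omega)$ can be estimated within $\delta$, with failure probability $\delta$, in time polynomial in the input size and $1/\delta$.

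*Proof.* We describe measures by their densities with respect to $\pi$. Restricting to an event multiplies the density by its indicator. Resampling $\Lambda_y$ applies the conditional expectation $\mathsf E_y$ given the other edges. By Lemma 5.1, the operator
$$h\mapsto\mathsf E_y\bigl(\mathbf 1_{y\text{ irregular}}\,h\bigr)$$
has norm at most $p_*$ in the supremum norm. Let $D=d^{O(1)}$, with $D\ge d$, bound the size of a ball of radius $120$.

*Records.* The *record* of a run of $\mathrm{Repair}(j)$ in which $e_j$ is initially stuck lists which pops were active, and of which type. Its *root* is $j$, and its *size* is the number of active steps. Its *centers* are $z_j$ and the active vertices. A run of size $\ell\ge1$ has at most $(\ell+1)D$ pops, so there are at most $(4eD)^\ell$ records of size $\ell$.

The same bound applies to runs stopped at their $\ell$-th active step. Such runs contain at least $\ell-|V|$ resamplings, since no vertex is flagged twice. For an initial density $h$, the mass of runs reaching $\ell$ active steps is therefore at most
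$$(4eD)^\ell p_*^{\ell-|V|}\|h\|_\infty.\tag{6.1}$$
In particular, the procedure terminates almost surely.

Let $\chi_j$ be the indicator that none of $e_1,\dots,e_j$ is stuck. For the record $\rho$ of a terminated run with root $j$, define an operator $S_\rho$ as follows.

- First restrict to states in which $e_j$ is stuck and no earlier edge with a vertex within distance $20$ of a resampled center is stuck.
- Then apply, in order, the restrictions and resamplings specified by $\rho$.

Lemma 6.1 gives $|\rho|\ge1$ and $\|S_\rho\|\le p_*^{|\rho|/2}$. So the sum $S_j$ of $S_\rho$ over all records with root $j$ has norm at most $1/2$.

The factors of $\chi_{j-1}$ omitted from $S_\rho$ commute with its resamplings. By Lemma 6.1, $\mathrm{Repair}(j)$ therefore maps the density $\chi_{j-1}h$ to $\chi_j(I+S_j)h$. Define
$$W=(I+S_1)^{-1}\cdots(I+S_n)^{-1}\mathbf 1 .$$
Then the $n$ repairs map $W$ to $\chi_n$. We must show that $W=e^{-U}$ for a suitable $U$.

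*Cluster expansion.* Expanding the inverses gives
$$W=\sum(-1)^bS_{\rho_1}\cdots S_{\rho_b}\mathbf 1,$$
an absolutely convergent sum over *words* of records with nondecreasing roots.

Join two records if they have centers within distance $120$. Records with the same root are joined. The operator $S_\rho$ reads and changes only edges within distance $60$ of its centers, so the value of a word is the product of the values of its connected components. The word is recovered from these components by sorting roots.

For each fixed $\omega$, then, $W(\omega)$ is a polymer partition function. Its polymers are the connected words. Two polymers are incompatible if they contain joined records, and a polymer of total size $\ell$ has weight at most $p_*^{\ell/2}$ in absolute value.

There are $D^{O(\ell)}$ polymers of size $\ell$ with a center within distance $120$ of a given vertex. Indeed, the at most $2\ell$ centers form a connected set in a graph of degree at most $D$, which gives $D^{O(\ell)}$ choices. Given the centers, the multiset of roots has $(O(d))^\ell$ choices. The record sizes have at most $2^\ell$ choices, and the records at most $(4eD)^\ell$.

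Since $p_*=D^{-\omega(1)}$, Lemma 2.3 applies with $K=p_*^{-1/4}$. We may include a polymer of size one and weight zero centered at each vertex $v$. We obtain $W=e^{-U}$, where $U=\sum_\Gamma U_\Gamma$ and
$$\sum_{\Gamma\text{ with a center within }120\text{ of }v}\|U_\Gamma\|_\infty\,p_*^{-|\Gamma|/4}\le1.\tag{6.2}$$
Each $U_\Gamma$ depends on $|\Gamma|d^{O(1)}$ particles, all within distance $60$ of its centers. So (6.2) implies the hypotheses of Proposition 4.1. It also gives $|U|\le|V|$.

*Computation.* By (6.2), omitting the clusters of size greater than
$$M=\frac{4\ln(2|V|/\delta)}{\ln(1/p_*)}$$
changes $U$ by at most $\delta/2$. The remaining clusters and their Ursell coefficients can be enumerated in time $|V|D^{O(M)}$, as in [HPR20]. This is polynomial. The coefficients are polynomially bounded, since Lemma 2.3 gives $|c_\Gamma|\le p_*^{-|\Gamma|/4}$.

The absolute value of a word at $\omega$ is the probability that a prescribed sequence of at most $M$ resamplings, started from $\omega$, passes a prescribed list of checks. By Proposition 4.1 with $U=0$, each resampling can be simulated to exponentially small error in polynomial time. Independent trials therefore estimate all required words to inverse-polynomial accuracy. ∎

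### 6.3 The algorithms

*Proof of Theorems 1.1(a) and 1.2.* To sample, run the birth–death chain for $\pi e^{-U}$, apply the $n$ repairs, and decode. With exact subroutines, the output is uniform by Proposition 6.2 and Lemma 3.1.

The chain has gap at least $1/2$, polynomial total jump rate, and minimum stationary probability at least $\exp(-\mathrm{poly})$. It therefore mixes in polynomial time. We estimate $U$ and perform the resamplings to sufficiently small inverse-polynomial error. The implemented process can then be coupled to the exact one except with probability $\delta/2$.

Before $\mathrm{Repair}(j)$, the normalized density is
$$\frac{\chi_{j-1}(I+S_j)^{-1}\cdots(I+S_n)^{-1}\mathbf 1}{\mathbb E_\pi W}\le2^ne^{|V|}.$$
By (6.1), we may abort each repair after polynomially many steps, with total failure probability at most $\delta/2$.

For counting, the repairs preserve total mass. By Lemma 3.1, the number of colorings is therefore
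$$\sum_\omega\operatorname{wt}(\omega)e^{-U(\omega)} .$$
Forbid the particles one at a time. Each successive ratio of partition functions is the probability that one particle is absent, which is at least $1/2$. Proposition 4.1 lets us estimate each ratio by sampling. The last term, $\operatorname{wt}(\varnothing)e^{-U(\varnothing)}$, is estimated by Proposition 6.2. ∎

## 7 Hardness below the threshold

Assume the hypotheses of Theorem 1.1(b). Put $k'=k-3$, $d'=d-1$, and $y=k'd'/q$. For large $k$ and $d$, we have $y\ge x_k+\varepsilon/2$.

A *gadget* is a $(k,d,q)$-instance on a rooted linear hypertree whose root has degree at most $d'$. Let $p_c$ be the probability that color $c$ is missing at the root in a uniform coloring. Greedy coloring from the root shows that $p_c>0$.

Call $z>0$ *attainable* if there are $k'$ gadgets and a set $B$ of $q$ colors such that
$$W_c:=\prod_{j=1}^{k'}p^{(j)}_c\le\frac{zd}q\qquad\text{for all }c\in B .$$

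**Lemma 7.1.** Every $z>0$ is attainable.

*Proof.* We use two operations.

*Spreading.* Suppose one gadget satisfies $p_c\le e^{-\psi_c}$ on a set of $q$ colors, where $0\le\psi_c\le\psi^*$. Identify these colors with $\mathbb Z_q$ in increasing order of $\psi$. Take $k'$ copies, shifting the colors of copy $j$ by $\lfloor jq/k'\rfloor$.

Every cyclic interval of length $L$ contains at least $Lk'/q-1$ of the shifts. Integrating over the level sets of $\psi$ shows that
$$\frac qd\exp\Bigl(-\frac{k'}q\sum_c\psi_c+\psi^*\Bigr)\quad\text{is attainable.}\tag{7.1}$$

*Concentrating.* Suppose $z$ is attainable, and let $1\le a\le q$. Take a new root with $d'$ edges. Each edge contains the roots of fresh copies of the $k'$ gadgets, and two new leaves. All these edges have the list $A\cup B'$, where $A$ consists of $a$ new colors and $B'\subseteq B$ has size $q-a$.

The colors of the root edges form an injective assignment with weight $\prod W_c$, where $W_c=1$ on $A$. Put $u_c=1-p_c$ for the new gadget, so that $\sum_cu_c=d'$. For $c\in A$,
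$$d'p_c\le(a+zd)u_c,\qquad (d'-a+1)p_c\le zd.\tag{7.2}$$

To see this, take an assignment missing $c$ and recolor one of its $d'$ edges with $c$. The new assignment and the old color $b$ determine the original assignment, whose weight is $W_b$ times the new weight. Summing over $b\in A\cup B'$ gives the first inequality. At least $d'-a+1$ edges had colors in $B'$, and summing only over $b\in B'$ gives the second.

Exchanging two colors also shows that $u_b\le u_c\le d'/a$ for all $b\in B'$ and $c\in A$.

*First phase.* A star with identical lists has $p_c=1-d'/q$. So $z_0=(q/d)e^{-y}$ is attainable, and $z_0\le ke^{-y}/y$.

Given an attainable $z\le z_0$, concentrate with $a=\lceil zd\rceil+d'$. Then $a\le(z+1)d\le q$, and (7.2) gives $u_c\ge d'/(2a)$ on $A$. Take $\psi_c=u_c+u_c^2/2$. We have
$$\sum_c\psi_c\ge d'\Bigl(1+\frac{d'}{8a}\Bigr),\qquad \max_c\psi_c\le\frac{3d'}{2a}.$$
By (7.1), the value
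$$f(z)=z_0\exp\Bigl(-\frac{(y-12)\,d'}{8(z+1)\,d}\Bigr)\le z_0$$
is attainable. Using $e^{-v}\le1/(ev)$ and $y\ge x_k+\varepsilon/2$, we obtain, for large $k$ and $d$,
$$f(z)\le\frac{8ke^{-y-1}}{y(y-12)}\cdot\frac d{d'}\,(z+1)\le e^{-\varepsilon/4}(z+1).$$
Iteration therefore reaches a value bounded in terms of $\varepsilon$ alone. Since $z_0\le y$, one more step reaches a value at most $ye^{-\Omega_\varepsilon(y)}\le e^{-6}$.

*Second phase.* Given an attainable $z\le e^{-6}$, concentrate with $a=\lceil d/2\rceil$. By (7.2), $p_c\le3z$ on $A$. Apply (7.1) with $\psi_c=\ln(1/(3z))$ on $A$ and $\psi_c=0$ elsewhere. The new attainable value is at most
$$k(3z)^{y/2-1}\le3z\cdot ke^{8-2y}\le z/2 .$$
Iterating proves the lemma. ∎

*Proof of Theorem 1.1(b).* For some absolute $\tau>0$, it is NP-hard to approximate the independence number $\alpha(F)$ of an $N$-vertex cubic graph $F$ within $\tau N$ [AK00]. Use Lemma 7.1 to fix gadgets attaining a value $z$ with $zd\le2^{-4/\tau}$. Their size does not depend on $F$.

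Create a hypergraph vertex for each edge of $F$. For each vertex of $F$, create a hyperedge containing its three incident edges and the roots of fresh copies of the $k'$ gadgets, with private colors. Its list consists of a common color $0$ and $q-1$ colors from its private copy of $B$. This is a linear $(k,d,q)$-instance with $O(N)$ edges.

The hyperedges colored $0$ form an independent set $I$ of $F$. The number of colorings is
$$Z_0^N\sum_{I\text{ independent}}\zeta^{N-|I|}.$$
Here $Z_0$ is the number of joint colorings of the $k'$ gadgets, and $\zeta\in(0,zd]$ is the sum of $W_c$ over the $q-1$ private colors. Both are constants.

The sum lies between $\zeta^{N-\alpha(F)}$ and $2^N\zeta^{N-\alpha(F)}$. So an estimate within a factor $2^N$ determines $\alpha(F)$ within $\tau N$.

Similarly, a uniform coloring has $|I|\ge\alpha(F)-\tau N$ except with probability $2^N\zeta^{\tau N}\le2^{-3N}$. A polynomial-time sampler with error $1/4$ would give $\mathrm{NP}\subseteq\mathrm{BPP}$, and hence $\mathrm{NP}=\mathrm{RP}$. ∎

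## 8 Limitations and further questions

Theorem 1.1 is sharp as $k\to\infty$. It does not locate the threshold for a fixed $k$, and we prove no hardness for small $k$. The hard instances use different lists on different edges, so the algorithms apply to ordinary colorings but the lower bound does not.

Our sampler is not Glauber dynamics. Its running time is polynomial in $1/\delta$, and we have not obtained $\log(1/\delta)$. Finally, we assume codegree at most $d^{1-\gamma}$, whereas Kahn's existence theorem needs only $o(d)$.
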